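# Entropy landscape and largest clusters in random constraint satisfaction problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine rigorously, for large arity $K$, the number of clusters of solutions with a given internal entropy in random $K$-SAT, NAE-SAT and hypergraph bicoloring. On all but a vanishing part of the satisfiable phase the complexity is $\Sigma(s)\simeq\ln 2\,[1-(\alpha/\alpha_s)e^{Ks/\ln 2}]$, from the most numerous clusters up to the largest one. In $K$-SAT and NAE-SAT the unfrozen branch of this curve disappears at $\sqrt{\alpha_r\alpha_s}$, the geometric mean of the rigidity and satisfiability thresholds. Below that scale bicoloring departs from NAE-SAT: its largest clusters break the color symmetry, and their entropy is larger by a diverging factor.

## I. Introduction and motivations

Random constraint satisfaction problems serve as models of codes, of glasses and of typical-case computational hardness. Well before the density of constraints $\alpha$ reaches the satisfiability threshold, their solutions split into exponentially many clusters of very different sizes. The entropy landscape records the number $e^{N\Sigma(s)}$ of clusters containing $e^{Ns}$ solutions. It underlies the present picture of the phase diagram [2–5].

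Dall'Asta, Ramezanpour and Zecchina [1] computed this curve for the bicoloring of regular hypergraphs by the cavity method, and used it to classify the output of algorithms. They found a frozen branch of small clusters and an unfrozen branch of large ones. Their message-passing algorithm reached the unfrozen branch even when a uniformly random solution was frozen. They also estimated numerically the density at which this branch disappears.

Their work raises three questions. What is the shape of the curve far from the Gibbs point? How large is the largest cluster? Up to which density are the large clusters unfrozen? We answer these questions for large $K$, in ensembles with Poisson degrees, without any cavity assumption. We also show that the symmetry between the two colors, assumed in [1], can fail for the largest clusters.

Sections II and III fix the definitions and review what is known. Section IV states the results. Section V bounds the number of large clusters from above, and Section VI constructs them. Section VII treats freezing and color symmetry. The appendices contain a variational calculation and two existence lemmas.

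## II. Geometry of solutions and freezing

An instance is a list of constraints on $\sigma\in\{0,1\}^N$. Two solutions are adjacent if they differ in one variable, and *clusters* are the connected components. The internal entropy of a cluster $\mathcal C$ is $N^{-1}\ln|\mathcal C|$, and its largest value is $s_{\max}$. The complexity and the generalized free energy are

$$\Sigma(s)=\frac1N\ln\#\{\mathcal C:|\mathcal C|\ge e^{Ns}\},\qquad \mathcal F(m)=\frac1N\ln\sum_{\mathcal C}|\mathcal C|^m .$$

An *$m$-cluster* is a cluster drawn with probability proportional to $|\mathcal C|^m$. Thus $m=1$ gives the cluster of a uniform solution, and larger $m$ select larger and rarer clusters.

A satisfied constraint *supports* a variable if flipping that variable violates it. The *core* of a solution is the largest set of variables in which each member is supported by a constraint lying inside the set. It is found by whitening, that is, by removing unsupported variables one at a time. A variable that can be flipped lies outside the core. Hence the core, and the values of its variables, are the same throughout a cluster. A cluster is *frozen* if its core is nonempty.

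## III. Definition of the problem and known results

We take a Poisson number of constraints with mean $\alpha N$. Each reads $K$ independent uniform variables.

- In *bicoloring*, the patterns $0\cdots0$ and $1\cdots1$ are forbidden.
- In *NAE-SAT*, the same patterns are forbidden after each entry is negated with probability $1/2$.
- In *$K$-SAT*, entries are negated in the same way and only $0\cdots0$ is forbidden.

We call the last two problems *signed*. With $b\in\{1,2\}$ the number of forbidden patterns, put

$$a=b\,2^{-K}\alpha,\qquad \lambda=Ka,\qquad \alpha_r=\frac{2^K\ln K}{bK},\qquad \alpha_s=\frac{2^K\ln 2}{b}.$$

To leading order in $K$, solutions disappear at $\alpha_s$ [6,7], and uniform solutions become frozen at $\alpha_r$ [8–10]. These densities correspond to $\lambda=K\ln2$ and $\lambda=\ln K$. In $K$-SAT every cluster is frozen above $(4/5+o(1))\alpha_s$ [11]. The last unfrozen solutions are predicted to disappear near $\alpha_s/2$ [12].

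Rigorous work on cluster sizes has focused on condensation [13,14]. The closest result is due to Sly, Sun and Zhang [14]. They obtain the exact free energy of regular NAE-SAT by analyzing $0\le m\le1$ at densities within a constant of the threshold. Those clusters have entropy exponentially small in $K$. Our results are asymptotic in $K$, but they cover a much wider range of densities and reach $m\simeq K$, where the curve ends.

**Conventions.** Fix a small $\epsilon>0$. We always assume that $K$ is large and that

$$K^\epsilon\le\lambda\le K\ln 2 .$$

"W.h.p." and the symbols $o(N)$, $o_N(1)$ refer to $N\to\infty$ at fixed $K$. Other asymptotic notation refers to $K\to\infty$, uniformly in $\alpha$ and $m$. The positive constants $c,C$ depend only on $\epsilon$ and may change between occurrences. We write $h$ for the binary entropy and $H$ for the Shannon entropy.

We take $N$ even. The odd case follows by conditioning one extra variable to be isolated, an event whose probability is bounded below as $N\to\infty$.

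**Lemma 1.** *W.h.p. the following hold.*

*(i) Every constraint contains at least three distinct variables, and therefore supports at most one.*

*(ii) In bicoloring, the fraction of ones in every solution is within $(\ln K)/K$ of $1/2$.*

*(iii) Every nonempty core omits at most $2N(\ln K)/K$ variables.*

*Proof.* Part (i) is a union bound. For (ii), a coloring whose majority fraction is $p>1/2+(\ln K)/K$ is a solution with probability at most $e^{-\alpha Np^K}\le e^{-N}$.

For (iii), a core of size $zN$ contains at least $zN$ constraints. The expected number of such sets is at most $(e^2\alpha z^{K-2})^{zN}$, and the sum over $0<z\le1/4$ is $o_N(1)$.

Now let $1/4<z<1-2(\ln K)/K$. Fix the set and its values, in at most $3^N$ ways. The numbers of internal constraints supporting its different members are independent Poisson variables. Their means are at most $\lambda z^{K-1}+o_N(1)\le1/K$. This holds for all members in the signed problems, and for those of the majority color in bicoloring. The union bound is $3^NK^{-N/8}=o_N(1)$. ∎

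## IV. Entropy landscape: analytical results

### A. The case of integer $m$

Let $\nu=3$ for the signed problems and $\nu=2-\epsilon$ for bicoloring. An integer $m$ is *admissible* if

$$\lambda/\ln2\le m\le\min(\lambda^\nu,2K).$$

Define

$$x_m=\ln\frac{m\ln2}{\lambda},\qquad \kappa=ae^{x_m}=\frac{m\ln2}K,\qquad m_f=\frac{\lambda^2}{\ln2\,\ln K}=K\frac{\alpha^2}{\alpha_r\alpha_s}.$$

With $g(u)=1-(1-u)^m$, set

$$G_m(f)=\sum_{j=0}^K\binom Kj(2f)^j(1-f)^{K-j}g(2^{-j}),$$

$$\Phi_m(f)=h(f)+(1-f)\ln2+mf\ln2-aG_m(f),\qquad \mathcal F^*(m)=\max_{0\le Kf\le x_m+1}\Phi_m(f).$$

The function $\Phi_m(f)$ describes clusters in which a fraction $f$ of the variables is unbiased and the rest are fixed. It is the Poisson counterpart of the approximation $\rho(r)=\delta(r-1/2)$ used in [1].

**Theorem 1.** *For admissible $m$, w.h.p. $\mathcal F(m)\le\mathcal F^*(m)+o(1/K)$. If also $m\le(1-\epsilon)K$, then w.h.p.*

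$$\mathcal F(m)=\mathcal F^*(m)+o(1/K),$$

*and, except with probability exponentially small in $N$, an $m$-cluster has*

- *a core of $N[1-(x_m+o(1))/K]$ variables, if $m\le(1-\epsilon)m_f$;*
- *an empty core, if $m\ge(1+\epsilon)m_f$.*

To evaluate $\mathcal F^*$, note that admissibility gives

$$\chi x_m\le(1-c)\ln m,\qquad \chi=\ln4\ \text{(signed)},\quad \chi=2\ \text{(bicoloring)}.\tag{1}$$

Put $B=\sqrt{\ln K}$, and let $\omega$ stand for any quantity that is $O(e^{-cB})$. Suppose $S$ is a sum of independent variables in $[0,B]$ with $\mathbb ES\le(1-c)\ln m$. For $t=c/B$, the bound $e^z\le1+z+z^2$ on $[0,1]$ gives

$$\mathbb E\,e^{t(S-\ln m)}\le e^{t(1+c)\mathbb ES-t\ln m}\le\omega.\tag{2}$$

We also use $g(u)\ge mu/(1+mu)$, which implies $1-g(u)\le(mu)^{-t}$ and $-\ln g(u)\le(mu)^{-t}/t$.

Now $G_m(f)=(1+f)^K\,\mathbb E g(2^{-J})$ with $J\sim\mathrm{Bin}(K,2f/(1+f))$. Applying (2) to $S=J\ln2$ gives $G_m(f)=(1+o(1))e^{Kf}$ for $Kf\le x_m+1$. In this range $h(f)=o(\kappa)$. The maximizer therefore has $Kf=x_m+o(1)$, and

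$$\mathcal F^*(m)=\ln2+\kappa\,(x_m-1+o(1)).\tag{3}$$

### B. The complexity curve

**Theorem 2.** *Suppose $\lambda^\nu\ge2K$ and $\alpha\le(1-\epsilon)\alpha_s$. For every $s\ge0$ with $(\alpha/\alpha_s)e^{Ks/\ln2}\le1-\epsilon$, w.h.p.*

$$\Sigma(s)=\ln2\left[1-(1+o(1))\frac{\alpha}{\alpha_s}\,e^{Ks/\ln2}\right].$$

*Moreover, w.h.p.*

$$s_{\max}=\frac{\ln2}K\left(\ln\frac{\alpha_s}\alpha+o(1)\right).$$

The first hypothesis holds for $\alpha\ge2K^{-2/3}\alpha_s$ in the signed problems, and for $\alpha\ge K^{-1/2+\epsilon}\alpha_s$ in bicoloring.

*Proof, given Theorem 1.* Measure entropy by $x=Ks/\ln2$, so that $ms=\kappa x$. The admissible values $x_m$ cover $[0,\ln(2\alpha_s/\alpha)]$ with spacing $o(1)$. Choosing $x_m=x+o(1)$ in (3) gives

$$\Sigma(s)\le\mathcal F(m)-ms\le\ln2-(1-o(1))ae^x.$$

When the right side is negative, no such cluster exists. This proves both upper bounds.

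For the lower bounds, fix a small $\eta>0$. Choose $m$ with $x_m=x+2\eta+o(1)$, and $m_\pm$ with $x_\pm:=x_{m_\pm}=x_m\pm\eta+o(1)$. The clusters above $x_+$, and those below $x_-$, contribute to $\sum|\mathcal C|^m$ at rate at most

$$\mathcal F(m_\pm)-(\kappa_\pm-\kappa)x_\pm\le\mathcal F^*(m)-\kappa\,(e^{\pm\eta}-1\mp\eta-o(1)).$$

Both contributions are negligible. The sum is thus carried by clusters between $x_-$ and $x_+$, and

$$\Sigma(s)\ge\mathcal F(m)-\kappa x_+-o_N(1)=\ln2-\kappa(1+\eta+o(1)).$$

Let $\eta\to0$. Since $\epsilon$ may be decreased, the lower bound on $s_{\max}$ also follows. ∎

The $m$-clusters thus have complexity $\Sigma\simeq(1-m/K)\ln2$, and the curve ends at $m\simeq K$. For the signed problems, Theorem 1 now locates the freezing point introduced in [1]:

$$\alpha_f\simeq\sqrt{\alpha_r\alpha_s}.$$

Precisely, if $\alpha\ge\sqrt{\alpha_r\alpha_s}$, the $m$-clusters are frozen for every admissible $m\le(1-\epsilon)K$. If $\alpha\le(1-2\epsilon)\sqrt{\alpha_r\alpha_s}$, there is an unfrozen branch of positive complexity.

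This transition concerns the clusters that dominate the curve. It lies far below the density $\alpha_s/2$ up to which rare unfrozen solutions are predicted to survive [12].

### C. The case $\lambda\ll\sqrt K$

**Theorem 3.** *Let $\lambda=K^\theta$ with fixed $0<\theta<1/2$. In the signed problems, w.h.p. $s_{\max}=O((\ln K)/K)$. In bicoloring, w.h.p.*

$$s_{\max}=\left(\frac12-\theta+o(1)\right)\frac{\ln^2K}{K}.$$

*The largest bicoloring cluster has an empty core. In all but an exponentially small fraction of its solutions, the fraction $p$ of ones satisfies $|2p-1|\ge(\theta-o(1))(\ln K)/K$.*

The color-symmetric cavity equations are identical for bicoloring and NAE-SAT [12]. By Theorem 3 they cannot describe the whole landscape of both.

## V. Replicas in one cluster: a large deviation study

For integer $m$, the sum $\sum|\mathcal C|^m$ counts $m$-tuples of solutions in a common cluster, as in the method of real replicas [15].

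View a tuple as an $m\times N$ array. Its *type* $\pi$ is the empirical law of its columns. In the signed problems we average $\pi$ with its image under complementation, which can only increase $H(\pi)$. A random constraint then reads $K$ independent columns of law $\pi$. Let $V(\pi)$ be the probability that some row shows a forbidden pattern.

There are polynomially many types. By Markov's inequality, w.h.p. the number of tuples of solutions of each type is at most

$$\exp N\,[H(\pi)-\alpha V(\pi)+o_N(1)].\tag{4}$$

This count includes tuples spread over different clusters. The next lemma isolates the types we need.

Let $\delta=(\ln^2K)/K$ and $h_*=h(\delta)$. Call a law $\rho$ on $[0,1]$ *narrow* if $\int h\,d\rho\le h_*$ and its mean $\bar q$ is within $(\ln K)/K$ of $1/2$. In the signed problems we also require symmetry under $q\mapsto1-q$. Put

$$\pi_\rho=\int\mathrm{Bernoulli}(q)^{\otimes m}\,\rho(dq).$$

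**Lemma 2.** *Let $1\le m\le2K$. W.h.p., for every nonempty subset $X$ of a cluster there is a narrow $\rho$ such that*

- *$\int h\,d\rho\ge N^{-1}\ln|X|-o_N(1)$;*
- *at least $e^{-o(N)}|X|^m$ tuples from $X$ have type within $o_N(1)$ of $\pi_\rho$.*

*In bicoloring, $\bar q$ is the fraction of ones of some member of $X$.*

The proof adapts the forbidden sequences of Wein [16] and of Bresler and Huang [17], and then uses the pinning argument of [18].

*Proof.* Regard assignments as random variables evaluated at a uniform site, and let $\ell=\lceil4/a\rceil$. We claim that w.h.p. no solutions $\sigma^1,\dots,\sigma^\ell$ satisfy

$$h_*\le H(\sigma^j\mid\sigma^1,\dots,\sigma^{j-1})\le2h_*\qquad(2\le j\le\ell).\tag{5}$$

Under (5), all pairwise normalized distances lie in $[\delta,1-\delta]$. By Lemma 1(ii), or by the signs, any two rows show each of their four joint values with probability at least $\delta/3$. So, given that one row of a constraint is constant, another given row is constant with probability at most $2e^{-K\delta/3}$.

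Each row is forbidden with probability at least $a/\alpha$. Bonferroni's inequality gives $\alpha V\ge\ell a/2$. The number of sequences obeying (5) has rate at most $\ln2+2\ell h_*$, which is smaller than $\ell a/2$. The claim follows.

Take a maximal sequence obeying the inequalities in (5) inside the cluster. It has fewer than $\ell$ terms. Every member of the cluster has conditional entropy below $h_*$ given this sequence. Otherwise a path to that member from $\sigma^1$ would supply a further term, because one flip changes conditional entropy by $o_N(1)$.

Restrict $X$ to its most common joint type with this sequence, losing a polynomial factor, and let $\sigma$ be uniform on the result. Put $T=\lfloor\sqrt N\rfloor$. For independent uniform sites $i_0,i_1,\dots$, the chain rule gives

$$\sum_{j<T}\mathbb E\,I(\sigma_{i_0};\sigma_{i_{j+1}}\mid\sigma_{i_1},\dots,\sigma_{i_j})\le\ln2.$$

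Conditioning on a suitable set of fewer than $T$ sites therefore makes the mean mutual information between two sites at most $1/T$. The values of those sites that have probability at least $2^{-T}$ carry at least half the mass. One such value defines a set $X'$ of size $e^{-o(N)}|X|$ with mean mutual information at most $2/T$.

Let $\rho$ be the empirical law of the marginals of the uniform measure on $X'$, symmetrized in the signed problems. Subadditivity of entropy gives the lower bound on $\int h\,d\rho$. Concavity of $h$, applied within each cell of the sequence, gives $\int h\,d\rho\le h_*$.

The type of $m$ independent samples from $X'$ has mean $\pi_\rho$. By Pinsker's inequality its variance is $o_N(1)$, and Chebyshev's inequality finishes the proof. ∎

Define

$$A_1(\rho)=2^K\int g(q_1\cdots q_K)\,d\rho^{\otimes K},$$

and define $A_0$ in the same way with $1-q_i$ in place of $q_i$. Under $\pi_\rho$, a row of ones appears with probability $2^{-K}A_1$, and a row of zeros with probability $2^{-K}A_0$. Both appear with probability at most $m^2h_*^K$. In all three problems, the rate in (4) is therefore within $K^{-10}$ of

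$$\Psi_m(\rho)=H(\pi_\rho)-\frac a2\,(A_0+A_1).$$

**Proposition 3.** *For admissible $m$ and narrow $\rho$,*

$$\Psi_m(\rho)\le\mathcal F^*(m)+o(1/K).$$

*If $\Psi_m(\rho)\ge\mathcal F^*(m)-(\ln K)/K$, then each of the two constant columns has $\pi_\rho$-probability*

$$\tfrac12\,[1-(x_m+o(1))/K].\tag{6}$$

The proof is in Appendix A. Distinct clusters supply distinct tuples, so Lemma 2 and (4) give the upper bound in Theorem 1.

## VI. Construction of large clusters

### A. Two existence lemmas

Consider an even number $n$ of variables and a linear number of constraints, divided into classes whose number does not grow with $n$. The constraints $e$ in a class share

- an arity $k_e\in[k_0,K]$, where $k_0\ge c\ln K$;
- a set of $b_e\in\{1,2\}$ *marked* constant patterns;
- a weight $w_e\in[0,1]$.

Their variables, and their signs if present, are independent and uniform. Put

$$\mu_e=b_e2^{-k_e}(1-w_e),\qquad \mu=\frac1n\sum_e\mu_e .$$

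Let $W(\tau)$ be the product of the weights of the constraints that show a marked pattern under $\tau$. Call $\tau$ *good* if it has $n/2$ ones and, in each class of $M$ constraints of arity $k$, every pattern occurs at most $2^{1-k}M+n^{3/4}$ times.

**Lemma 4.** *If $\mu\le(1-c)\ln2$, then w.h.p.*

$$\sum_{\tau\ \mathrm{good}}W(\tau)\ge2^n\,e^{-n(Ck_02^{-k_0}\mu+o_N(1))}\prod_e(1-\mu_e).$$

**Lemma 5.** *Suppose that all $w_e=0$, that $k_0\le C\ln K$, and that $n^{-1}\sum_e\mu_ee^{ck_e}\le K^{-c}$. Then w.h.p. the assignments avoiding all marked patterns contain a connected set of size at least*

$$2^n\exp(-n2^{-k_0}K^{-c/3})\prod_e(1-\mu_e).$$

Both lemmas are proved in Appendix B. Their failure probabilities tend to zero uniformly in the class sizes.

### B. The lower bound in Theorem 1

Let $f$ maximize $\Phi_m$. It is positive because $h'(0)=\infty$. Fix a set $F$ of even size $n=fN+O(1)$, and reveal which positions of each constraint fall in $F$. These positions form its *inner part*, whose size has the law of $J\sim\mathrm{Bin}(K,f)$. Given this information, inner and outer parts are independent.

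Call a constraint *heavy* if its inner size exceeds $K/2$, and *light* otherwise. Since $\mathbb P(J>K/2)\le2^Kf^{K/2}$, w.h.p. there are fewer than $K^{-20}n$ heavy constraints.

**Outside $F$.** Put $j_0=\lceil\log_2(m/\ln^2K)\rceil$. For a light constraint of inner size $j$, mark the forbidden patterns on its outer part and use the weight

$$w_j=0\quad(j<j_0),\qquad w_j=(1-2^{-j})^m\quad(j\ge j_0).$$

For $j<j_0$ we have $1-g(2^{-j})\le e^{-\ln^2K}$. Hence $\sum\mu_e\le N(aG_m(f)+K^{-10})$. Also $aG_m(f)=(1+o(1))\kappa$ and $\kappa\le(1-\epsilon)\ln2$. Lemma 4, applied to the variables outside $F$, gives

$$\sum_{\tau\ \mathrm{good}}W(\tau)\ge\exp N\,[(1-f)\ln2-aG_m(f)-K^{-9}].\tag{7}$$

**Inside $F$.** Fix a good $\tau$ with $W(\tau)>0$. Each light constraint whose outer part is marked forbids one constant inner pattern, of length at least $j_0$. We also require each heavy constraint to be satisfied by its inner part alone.

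By goodness, at most $2a2^j\,\mathbb P(J=j)N+o(N)$ light constraints of inner size $j$ remain. Their contribution to the sum in Lemma 5 is at most $(2a/f)\,\mathbb E[e^{cJ};J\ge j_0]+o_N(1)$. Put $x=Kf$. For any small $\eta>0$,

$$\frac af\,\mathbb E[e^{cJ};J\ge j_0]\le\frac af\,\mathbb E\big[Je^{cJ}(2e^\eta)^{J-j_0}\big]\le C\lambda e^x2^{-j_0}\exp\{2x(e^{\eta+c}-1)-\eta j_0\}.$$

Here $\lambda e^x2^{-j_0}\le C\ln^2K$, and (1) shows that $2x/j_0$ is bounded away from $1$ from below. Taking first $\eta$ and then $c$ small makes the bound a negative power of $K$. Heavy constraints contribute at most $2K^{-20}$.

Lemma 5 therefore applies with $k_0=j_0$. Since $m2^{-j_0}\le\ln^2K$, it gives w.h.p. a connected set $X_\tau$ of solutions extending $\tau$ with

$$|X_\tau|^m\ge2^{mn}W(\tau)e^{-nK^{-c}},\qquad |X_\tau|\ge2^ne^{-nK^{-c}}.\tag{8}$$

By Markov's inequality, the $\tau$ for which this succeeds carry w.h.p. half the weight in (7). Thus

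$$\sum_\tau|X_\tau|^m\ge\exp N[\Phi_m(f)-h(f)-o(1/K)].$$

**Summing over $F$.** By Markov's inequality again, w.h.p. the last bound holds for half of all sets $F$. It remains to control how often a tuple is counted.

For given $F$ and $\tau$, at most $2^n2^{mn-(m-1)\zeta n}$ tuples have more than $\zeta n$ constant columns in $F$. Take $\zeta=K^{-c'}$ with $c'$ small. By (8), discarding these tuples loses at most half of $X_\tau^m$.

A remaining tuple determines all but $\zeta n$ elements of $F$. It is counted at most $e^{Nh(\zeta f)+o(N)}$ times, and $h(\zeta f)=o(1/K)$. Therefore $\mathcal F(m)\ge\Phi_m(f)-o(1/K)$. ∎

## VII. Frozen, unfrozen and polarized clusters

### A. $m<m_f$ versus $m>m_f$

We complete the proof of Theorem 1. By Lemma 2 and the lower bound just proved, it suffices to lower the rate (4) to $\mathcal F^*(m)-1/K$ for tuples whose core contradicts the theorem. By Proposition 3, only types satisfying (6) need attention.

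Fix such a tuple, and let $U$ be its set of constant columns. If the tuple lies in one cluster, the core is contained in $U$ and is obtained by whitening $U$.

Condition on the tuple consisting of solutions. The satisfied constraints inside $U$ keep their Poisson law. By (6), the number of them supporting a given variable has mean

$$(1+o(1))\lambda e^{-x_m}=(1+o(1))\frac{m_f}m\ln K.$$

By Lemma 1(i) we need only count constraints with at least three distinct variables, so these numbers are independent.

Suppose $m\le(1-\epsilon)m_f$, and put $\eta=1/B$. If whitening removes $\eta N/K$ variables from $U$, let $T$ be the first $\eta N/K$ of them. No member of $T$ is supported by a constraint whose other variables lie in $U\setminus T$.

For fixed $T$, excluding its members lowers the mean support by a factor no smaller than $e^{-2\eta-o(1)}$. The mean therefore still exceeds $(1+c)\ln K$. The probability that such a $T$ exists is at most

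$$\exp\Big\{\frac{\eta N}K\big[\ln(eK/\eta)-(1+c)\ln K\big]\Big\}\le e^{-cNB/K}.$$

Suppose instead that $m\ge(1+\epsilon)m_f$. Each variable is then unsupported inside $U$ with probability at least $K^{-1+c}$. By Lemma 1(iii) there are at most $e^{CN(\ln^2K)/K}$ candidates for a nonempty core, each with more than $N/2$ members. The probability that one of them is a core is at most

$$\exp\{CN(\ln^2K)/K-NK^{-1+c}/2\}.$$

Both bounds are smaller than $e^{-2N/K}$, as required. ∎

### B. Breaking the color symmetry

We now prove Theorem 3.

**Upper bounds.** Let $X$ be a subset of a cluster, of size $e^{Ns}$. Take $\rho$ from Lemma 2 with $m=K$. Tuples of the corresponding type exist, so (4) gives $\Psi_K(\rho)\ge-1$. Since $H(\pi_\rho)\le Kh_*+\ln(K+1)$, we obtain $A_0,A_1\le K^{1-\theta+o(1)}$.

Let $S_1=-\sum_{i\le K}\ln q_i$, with independent $q_i$ of law $q\rho(dq)/\bar q$. Define $S_0$ in the same way from $1-q$. Put $u=K(2\bar q-1)$ and

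$$\phi(z)=e^zg(e^{-z})\ge\tfrac12\min(e^z,K).$$

Then $A_1=(2\bar q)^K\mathbb E\phi(S_1)$, and similarly for $A_0$. Hence

$$e^{u}\,\mathbb E\phi(S_1)\le K^{1-\theta+o(1)},\qquad e^{-u}\,\mathbb E\phi(S_0)\le K^{1-\theta+o(1)}.\tag{9}$$

Also

$$\bar q\,\mathbb ES_1+(1-\bar q)\,\mathbb ES_0=K\!\int h\,d\rho\ge Ks-o_N(1).$$

Truncating the summands at $3\ln K$ changes their total mean by $o(1)$. By Chebyshev's inequality, $\mathbb ES_j\ge30\ln K$ then implies $\mathbb E\phi(S_j)\ge K/4$. By (9) this cannot hold for both $j=0$ and $j=1$. In the signed problems $S_0$ and $S_1$ have the same law, so $Ks=O(\ln K)$.

For bicoloring, suppose $Ks\ge40\ln K$. Exchanging colors if necessary, we have $\mathbb ES_1\ge30\ln K>\mathbb ES_0$. Then (9) gives

$$u\le-(\theta-o(1))\ln K,\qquad \mathbb E\phi(S_0)\le K^{1-2\theta+o(1)}.\tag{10}$$

Let $\beta=2K\int_{q\le1/\ln K}q\,d\rho$. The terms of $S_0$ with $q_i\le1/\ln K$ have total mean $(1+o(1))\beta$ and variance $O(1)$. So (10) forces $\beta\le(1-2\theta+o(1))\ln K$.

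For $q\le1/\ln K$, use $q\ln(1/q)\le q\ln K+1/K$. For larger $q$, use $q\ln(1/q)\le C(\ln\ln K)(1-q)\ln\frac1{1-q}$. Since $\mathbb ES_0=O(\ln K)$,

$$K\!\int h\,d\rho\le\frac\beta2\ln K+O(\ln K\ln\ln K).$$

This is the claimed upper bound.

**Lower bound.** Put $u=(1-\theta)\ln K$, so that $ae^u=1$. Fix a set $F$ of density $f=u/K$, and define heavy constraints as in Section VI.

By Lemma 4, the inner parts of the heavy constraints can be properly colored. Keep the color $1$ on one variable of each, and recolor the rest of $F$ with $0$. All heavy constraints remain satisfied.

A balanced extension outside $F$ has color fractions $p_{0,1}=(1\pm f)/2+O(K^{-20})$. Classify the light constraints by their inner positions and colors. Give weight $1$ to those already satisfied. For the others, mark the violating outer patterns and use weight $0$. Then

$$\sum_e\mu_e\le\alpha N(p_0^K+p_1^K)+o(N)=(\tfrac12+o(1))N.$$

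Since $1/2<\ln2$, Lemma 4 gives a solution $\sigma$. By goodness, each $z\in\{0,1\}^K$ appears in at most $2\alpha N\prod_lp_{z_l}+o(N)$ light constraints.

Let $\beta=(1-2\theta)\ln K$. Choose a set $D$ containing each zero of $\sigma$ independently with probability $\beta/K$, and flip it. The expected number of violated constraints is at most

$$2\alpha N(p_1+p_0\beta/K)^K+K^{-20}N+o(N)=(1+o(1))N/K.$$

With probability at least $1/2$ there are at most $3N/K$ violations. Hence at least $e^{Np_0h(\beta/K)-o(N)}$ sets $D$ have this property.

Delete from $D$ one variable of each violated constraint. Every subset of the resulting set can be flipped, so flipping all of it gives a solution in the cluster of $\sigma$. Each such solution arises from at most $e^{Nh(3/K)}$ sets $D$. Therefore

$$s_{\max}\ge p_0h(\beta/K)-h(3/K)-o_N(1)=(\tfrac12-\theta+o(1))\frac{\ln^2K}K.$$

By Lemma 1(iii), a frozen cluster has entropy $O((\ln K)/K)$, so the largest cluster is unfrozen. Finally, fix $\eta>0$ and let $X$ consist of its solutions with $|2p-1|\le(\theta-\eta)(\ln K)/K$. By (10), $X$ has entropy below $40(\ln K)/K$. ∎

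## VIII. Conclusion

We have obtained the complexity curve of three random constraint satisfaction problems at large $K$, including the size of the largest cluster. Fixed and unbiased variables suffice to give the generalized free energy to precision $o(1/K)$. That precision separates the frozen and unfrozen branches, and places the freezing point of the signed problems at $\sqrt{\alpha_r\alpha_s}$. In bicoloring the change occurs at $K^{-1/2+o(1)}\alpha_s$, and below it the largest clusters break the color symmetry.

The results do not give exact values at fixed $K$, and they do not cover the regular ensemble of [1]. The full shape of the polarized branch in bicoloring also remains open.

## Appendix A: Maximizing the replicated free energy

We prove Proposition 3. We may assume throughout that

$$\Psi_m(\rho)\ge\mathcal F^*(m)-(\ln K)/K.\tag{A1}$$

Write $d=\min(q,1-q)$ and $q_0=e^{-B}$. Define

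$$r(0)=0,\qquad r(q_0)=q_0\ln K,\qquad r(q)=\min(1,2q)\quad(q>q_0).$$

At these points put $\gamma=r(1-\ln r)$, and interpolate $\gamma$ linearly on $(0,q_0)$. Thus $\gamma(q)=1$ for $q\ge1/2$, and $\gamma(q)=(1+o(1))\,q\ln^{3/2}K$ for $q\le q_0$. Set

$$\Gamma=K\!\int\gamma(d)\,d\rho,\qquad \Delta=K\!\int(1-2d)^2\gamma(d)\,d\rho.$$

Since $\gamma(d)\le Ch(d)\ln K$, narrowness gives $\Gamma\le C\ln^4K$.

### 1. The entropy term

Given its number of ones, a column is independent of $q$. That number is determined by the bit $\mathbf 1[q>1/2]$ and the number $R$ of entries differing from this bit.

With $p=\mathbb P(R>0)=\int g(d)\,d\rho$, we have $H(R)\le h(p)+p\ln m\le K^{-2}+4p\ln K$. So every law $\rho$ satisfies

$$H(\pi_\rho)\le\ln2+K^{-2}+\int[mh(d)+4g(d)\ln K]\,d\rho.\tag{A2}$$

We claim that

$$mh(d)+4g(d)\ln K\le m(\ln2)\,\gamma(d)\,[1+K^{-c}-c(1-2d)^2]+K^{-2}.\tag{A3}$$

For $d<K^{-4}$ the left side is at most $K^{-2}$. For $K^{-4}\le d\le q_0$ it is $O(md\ln K)=o(m\gamma(d))$. For $d>q_0$ its second term is at most $K^{-c}m\gamma(d)$.

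It remains to compare $h(d)/\ln2$ with $2d(1-\ln2d)$. The difference $2d(1-\ln2d)-h(d)/\ln2$ has second derivative

$$\frac1d\left[\frac1{(1-d)\ln2}-2\right].$$

It is thus concave and then strictly convex. It vanishes at $0$ and has a double zero at $1/2$, so it is positive in between. The ratio of the two functions tends to $1/\ln4<1$ as $d\to0$. These facts prove (A3), and hence

$$H(\pi_\rho)\le\ln2+\kappa\,(\Gamma-c\Delta+o(1)).\tag{A4}$$

### 2. The constraint term

Since $g$ is concave, a mean-preserving spread of $\rho$ decreases $A_0$ and $A_1$. Spread the mass in $(0,q_0)$ and in $(1-q_0,1)$ to the endpoints of those intervals, and call the result $\rho'$. This preserves the integrals of $\gamma(q)$ and $\gamma(1-q)$.

By (1), we can fix $\Gamma_0=x_m+c\ln m$ with $\chi\Gamma_0\le(1-c)\ln m$. Suppose first that $\Gamma\le\Gamma_0$. Put

$$Z=2\int r\,d\rho'=1+O((\ln K)/K).$$

Draw $q_1,\dots,q_K$ independently from $2r\rho'/Z$, and let $S=-\sum\ln q_i$. Its terms lie in $[0,B]$. On the support of $\rho'$, the bound $-\ln(1-d)\le2d\ln2$ gives

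$$r(q)\ln\frac1q\le(1+o(1))\gamma(d),\qquad r(d)\ln\frac1d+\ln\frac1{1-d}\le(\ln4+o(1))\gamma(d).$$

Use the first inequality for bicoloring, and the second when $\rho$ is symmetric. In either case $\mathbb ES\le(\chi+o(1))\Gamma$. So (2) gives $\mathbb E\ln g(e^{-S})=-o(1)$.

Jensen's inequality, applied to $A_1(\rho')=Z^K\mathbb E[g(e^{-S})/\prod r(q_i)]$, now yields

$$\ln A_1\ge K\!\int(2\gamma(q)-1)\,d\rho-o(1).$$

Together with the corresponding bound on $A_0$, this gives

$$\tfrac12(A_0+A_1)\ge e^{\Gamma-o(1)}\cosh\beta,\qquad \beta=K\!\int[\gamma(q)-\gamma(1-q)]\,d\rho.\tag{A5}$$

If $\Gamma>\Gamma_0$, spread a suitable fraction of $\rho$ onto $\{0,1\}$ so as to reduce $\Gamma$ to $\Gamma_0$. Then (A5) gives $a(A_0+A_1)\ge\kappa m^c$. This contradicts (A1) and (A4), since $\Gamma\le C\ln^4K$.

Combining (3), (A1), (A4) and (A5), we obtain

$$\Gamma-x_m+1-c\Delta\ge e^{\Gamma-x_m-o(1)}\cosh\beta-o(1).$$

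Hence $\Gamma=x_m+o(1)$, $\Delta=o(1)$ and $\beta=o(1)$.

### 3. Expansion around the maximum

Call $q$ *central* if $1/4\le q\le3/4$, and *extreme* otherwise. Let $f$ be the central mass, and let $p_0,p_1$ be the lower and upper extreme masses. Put

$$x=Kf,\qquad v=K\!\int_{\rm cen}(1-2q)^2d\rho,\qquad y=K\!\int_{\rm ext}\gamma(d)\,d\rho.$$

On the central interval $1-\gamma(d)=O((1-2d)^2)$. The previous step therefore gives

$$v,\ y,\ x-x_m,\ K(p_1-p_0)=o(1).\tag{A6}$$

We refine both terms of $\Psi_m$. If $f=0$, the central terms below are absent.

**Entropy.** Let $M$ be the number of ones minus the number of zeros in a column, and let $\vartheta=\ln^{-2}K$. A uniform column has $\ln\mathbb Ee^{\vartheta M^2/m}\le2\vartheta$. A central column has $\mathbb EM^2\ge m^2v/x$.

By the variational formula for relative entropy, a central column has entropy at most $m\ln2-\vartheta mv/x+2\vartheta$. Apply (A2) and (A3) to the extreme part, and add $h(f)$ for the choice between the two parts. This gives

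$$H(\pi_\rho)\le h(f)+(1-f)\ln2+mf\ln2+(1-c)\kappa y-\vartheta\kappa v+o(1/K).\tag{A7}$$

**Constraints.** Define

$$1+\zeta_1=\frac2{1-f}\int_{\rm ext}r(q)\,d\rho',$$

and define $\zeta_0$ with $r(1-q)$ in place of $r(q)$. By (A6), both $\zeta_0$ and $\zeta_1$ are $o(1/K)$. Their sum is $2(1-f)^{-1}\int_{\rm ext}r(d)\,d\rho'$.

Draw $K$ independent coordinates as follows. With probability $2f/(1+f)$, use the normalized central part of $\rho$. Otherwise use the normalized extreme part of $r\rho'$. Let $J$ count the central draws, and let $S=-\sum\ln q_i$.

Let $\mathbb E^*$ denote this law reweighted by $g(2^{-J})$. By (2), the reweighting has density at most $2$. Writing $\Lambda(z)=\ln g(e^{-z})$, we have the identity

$$\frac{A_1(\rho')}{G_m(f)}=\mathbb E^*\left[\frac{(1+\zeta_1)^{K-J}}{\prod_{\rm ext}r(q_i)}\;e^{\Lambda(S)-\Lambda(J\ln2)}\right].\tag{A8}$$

Apply Jensen's inequality to (A8) and to its analogue for $A_0$, in which $J$ has the same law. We have $\mathbb E^*(K-J)=(1-o(1))K$. So the expected logarithm of the fraction, averaged over the two colors, is at least $(1-o(1))y-o(1/K)$.

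For the other factor, write $S=J\ln2+D+D'$, where

$$D=-\sum_{\rm cen}\ln2q_i,\qquad D'=-\sum_{\rm ext}\ln q_i.$$

Let $\bar S=J\ln2+\sum_{\rm cen}|\ln2q_i|+D'$. Before reweighting, this is a sum of independent terms in $[0,B]$. Its mean is at most $x\ln4+C\sqrt{xv}+Cy\le(1-c)\ln m$, so (2) applies to it.

Differentiation gives $|\Lambda'(z)|+|\Lambda''(z)|\le C/(1+me^{-z})\le Ce^{t(z-\ln m)}$ for $z\ge0$. By Taylor's theorem,

$$\Lambda(S)-\Lambda(J\ln2)\ge\Lambda'(J\ln2)\,D-C(D^2+D')\,e^{t(\bar S-\ln m)}.$$

Tilting by $e^{t\bar S}$ preserves independence and changes the law of each coordinate by a bounded factor. Under that tilt, $D^2+D'$ has mean at most $C(xv+v+y)$. The remainder thus has expectation at most $\omega(v+y)$.

The same argument gives $|\mathbb E^*[J\Lambda'(J\ln2)]|\le\omega x$. The linear terms of the two colors add up to this coefficient times

$$-\frac1f\int_{\rm cen}\ln[4q(1-q)]\,d\rho=O(v/x).$$

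Their sum is therefore at most $\omega v$ in absolute value. Using $(A_0+A_1)/2\ge\sqrt{A_0A_1}$ and $aG_m(f)=(1+o(1))\kappa$, we obtain

$$\frac a2(A_0+A_1)\ge aG_m(f)+(1-o(1))\kappa y-\omega\kappa v-o(1/K).\tag{A9}$$

Subtract (A9) from (A7). Since $\omega=o(\vartheta)$,

$$\Psi_m(\rho)\le\Phi_m(f)-c\kappa y+o(1/K).$$

This proves the first assertion of Proposition 3.

With (A1) it also gives $my=O(\ln K)$. Since $g(d)\le Cm\gamma(d)/\ln^{3/2}K$, we get $K\int_{\rm ext}g(d)\,d\rho=o(1)$. Central columns are constant with probability at most $2(3/4)^m$. The two constant columns therefore have probabilities $p_0+o(1/K)$ and $p_1+o(1/K)$, and (A6) gives (6). ∎

## Appendix B: Existence and connectivity

### 1. Proof of Lemma 4

We use the second moment method [6] with the balancing weights of Achlioptas and Peres [7]. To obtain high probability, we add constraints one at a time, as in [19].

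For a constraint with one marked pattern, let $s_l=\pm1$ according to whether entry $l$ agrees with that pattern. Choose $\varepsilon_e\in[0,2^{1-k_e}]$ with $\varepsilon_e=\mu_e(1+\varepsilon_e)^{k_e}$. For a constraint with two marked patterns, define $s_l$ from either one and take $\varepsilon_e=0$. Put

$$\Theta_e=\prod_l(1+\varepsilon_es_l),\qquad \psi_e=\frac{\Theta_e\,w_e^{\mathbf 1[\mathrm{marked}]}}{1-\mu_e(1+\varepsilon_e)^{k_e}}.$$

Under uniform patterns, $\psi_e$ has mean one and no Fourier coefficients of degree one. Its higher coefficients have modulus at most $(1+o(1))\mu_e$, and the odd ones vanish when $b_e=2$.

For balanced $\tau,\tau'$ with overlap $R\in[-1,1]$, it follows that $\mathbb E\,\psi_e(\tau)\psi_e(\tau')=1+Q_e(R)$. Here $Q_e$ is a polynomial with nonnegative coefficients and no terms below degree two. For $R\ge0$,

$$Q_e(R)\le(1+o(1))\,\mu_e\left[\Big(\frac{1+R}2\Big)^{k_e}+\Big(\frac{1-R}2\Big)^{k_e}\right].$$

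Let $Q=n^{-1}\sum_eQ_e$. Then $Q\le(1-c)\ln2$ on $[0,1]$. Since $Q(R)/R^2$ is increasing, we also have $Q(R)=o(1)R^2$ on any fixed interval $[0,R_0]$ with $R_0<1$.

The overlap has rate function $I(R)=\ln2-h((1+R)/2)\ge R^2/2$. Choosing $R_0$ close to $1$ gives a constant $c_1>0$ with

$$Q(|R|)-I(R)\le-c_1R^2\qquad(|R|\le1).\tag{B1}$$

Let $Y_j$ be the average, over balanced $\tau$, of the product of the first $j$ factors $\psi_e$. Let $\langle\cdot\rangle_j$ be the associated Gibbs average. By (B1) and Markov's inequality, w.h.p. for all $j$,

$$Y_j^2\,\big\langle\mathbf 1[|R|>n^{-1/3}]\big\rangle_j\le e^{-c_1n^{1/3}/2}.\tag{B2}$$

Stop the process when (B2) fails or when $Y_j<e^{-c_1n^{1/3}/8}$. Before stopping, the overlap exceeds $n^{-1/3}$ in modulus with Gibbs probability at most $1/n$.

The ratios $X_j=Y_{j+1}/Y_j$ lie in $[0,2]$ and have conditional mean one. Their conditional variances $\langle Q_e(R)\rangle_j$ sum to at most $o(1)n^{1/3}+1$.

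If $X_j<1/4$, the new constraint must have both $\langle s_1s_2\rangle_j>1/4$ and $\langle s_3s_4\rangle_j>1/4$. These two events are conditionally independent, and $\mathbb E\langle s_1s_2\rangle_j^2=\langle R^2\rangle_j\le2n^{-2/3}$. Their joint probability is at most $Cn^{-4/3}$, so w.h.p. this never happens.

On $[1/4,2]$ we have $\ln X\ge(X-1)-2(X-1)^2$. Apply Doob's inequality to $\sum(X_j-1)$ and to the centered sum of squares. W.h.p. $\ln Y_j\ge-o(1)n^{1/3}$ up to and including the stopping time. Hence the process does not stop.

It remains to remove the factors $\Theta_e$. Fix a balanced $\tau$, and bias the instance by $\prod_e\psi_e(\tau)$. The patterns stay independent, and each pattern has probability at most $2^{1-k_e}$. Each $s_l$ has mean zero, so $\mathbb E\ln\Theta_e\le0$.

By Hoeffding's inequality, the probability that $\tau$ is not good, or that $\sum_e\ln\Theta_e>n^{3/4}$, is at most $e^{-n^{2/5}}$ for large $n$. By Markov's inequality such $\tau$ contribute a negligible part of the final $Y_j$. The lemma follows from $(1+\varepsilon_e)^{k_e}\le1+Ck_02^{-k_0}$. ∎

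### 2. Proof of Lemma 5

Put $\xi=2^{-k_0}K^{-c/2}$ and $\bar Z=2^n\prod_e(1-\mu_e)$. By Lemma 4, w.h.p. there are at least $e^{-\xi n}\bar Z$ balanced solutions.

For a balanced solution $\tau$, call a set $D$ a *trap* if flipping $D$ gives a solution $\sigma$ in which every member of $D$ is supported. As in Lemma 1(i), we may assume that different members have different supporting constraints. Condition on $\tau$ being a solution. The constraints remain independent, and the probability of any event for one constraint at most doubles.

Let $|D|=zn$ with $z\ge\xi$. A constraint supporting $i\in D$ in $\sigma$ must contain another member of $D$, since it is satisfied by $\tau$. For $z\le c/4$, the expected number of such constraints is at most

$$\frac Cn\sum_e k_e^2\,z\,(\tfrac12+z)^{k_e-2}+o_N(1)\le CzK^{-c}.$$

The expected number of traps of this size is at most $(e/z)^{zn}(CzK^{-c})^{zn}\le e^{-3zn}$.

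For $z>c/4$, at least half the members of $D$ have expected support at most $Cn^{-1}\sum_ek_e\mu_e+o_N(1)\le CK^{-c}$. With signs this holds for every member. Without signs it holds for the members carrying the majority color of $\sigma$, and these form at least half of $D$ because $\tau$ is balanced. The expected number of traps is then at most $2^n(CK^{-c})^{zn/2}\le e^{-3zn}$.

So w.h.p. fewer than $e^{-2\xi n}\bar Z$ balanced solutions have a trap of size at least $\xi n$. Some balanced solution $\tau$ has none.

Starting from any solution, flip variables towards $\tau$ for as long as possible. The process ends within distance $\xi n$ of $\tau$, so there are at most $e^{nh(\xi)}$ components. One of them has size at least $e^{-n(\xi+h(\xi))}\bar Z$, and $\xi+h(\xi)\le2^{-k_0}K^{-c/3}$. ∎
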